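# Distributed Thompson sampling: exponential stalling with local Gaussian processes, centralized rates with exact posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed Thompson sampling, $M$ agents on a graph maximize a common unknown function, and each sees only its own and its neighbors' queries and evaluations. A neighbor's choice of query carries information about data from farther away. We show that this information decides the performance of the network. The standard Gaussian process update discards it, and then has a polynomial convergence guarantee on a connected graph if and only if some agent is adjacent to all others. On every other connected graph, a correctly specified prior on $n+2$ points keeps the Bayesian regret above $n^{-O(1)}$ for $\exp(n^{1/5})$ rounds. This disproves the clique-based bounds stated for the algorithm. If the agents instead sample from their exact posteriors, the same messages give the centralized rate on every connected graph. For linear and squared exponential kernels, the Bayesian average regret is $\tilde O((Mt)^{-1/2}+t^{-9/16})$, with no dependence on the graph.

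## I. Introduction

Bayesian optimization seeks the maximum of an expensive, noisy function by maintaining a probabilistic model of it, usually a Gaussian process (GP) [2]. Thompson sampling queries the maximizer of a random draw from that model [3], [4]. When $M$ agents pool their data, the standard bound on average regret after $t$ rounds is $\tilde O(\sqrt{\Psi_{Mt}/(Mt)})$, where $\Psi$ is the maximum information gain. See [5], and [6] for recent work on this batch setting.

Zerefa, Ren, Ma and Li [1] asked how much of this speedup survives when each agent sends only its own sampled points, and only to its neighbors in a graph $G$. Suppressing $\Psi$, they state an average regret bound of $\tilde O(\sqrt{\theta(G)/(Mt)})$, where $\theta(G)$ is the clique cover number. For finitely many arms and the same messages, Kolla et al. [7] obtain bounds in terms of the domination number by having agents copy leaders. On a path or cycle, both results improve on isolated agents by only a constant factor. The gossip algorithms [8]–[10] come closer to centralized performance, but they exchange running estimates or entire posteriors.

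The protocol of [1] has a feature that batch optimization lacks. Agent $i$ sees where its neighbor $j$ queries, but not all the data that led $j$ there. The design is therefore nonignorable in the sense of Rubin [11], and the GP fitted by $i$ is generally not its posterior. The analysis in [1] identifies the two. We study them separately.

**Our contribution:** Theorem 3.1 characterizes the graphs on which the algorithm of [1] converges in polynomial time. One agent must be adjacent to all others. Otherwise all agents can settle on the same suboptimal point for exponentially many rounds. Theorem 3.2 and its corollaries show that Thompson sampling with exact posteriors attains the centralized rate on every connected graph, after polynomially many rounds. On a cycle, each agent sees three evaluations per round, yet the network obtains the rate of $M$ evaluations per round. This theorem also covers non-Gaussian priors.

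The closest precedent for the negative result is due to Hamidi and Bayati [12]. They make linear Thompson sampling fail using a misspecified prior or noise law and changing action sets. We borrow their idea of accumulating small biases across many coordinates. Here the model is correct, the domain is fixed, and communication creates the bias.

The positive result builds on two ideas from social learning: Bayesian agents come to agree [13], and agreement can aggregate information [14]. The closest work is that of Deshpande, Mossel and Sohn [15], who prove limiting results for agents that hold initial signals and exchange posterior samples. We need finite-time bounds, for data that arrive continually at points chosen by the agents.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Let $f$ be a random continuous function on a compact Euclidean set $\mathcal X$, with a maximizer $x^*$ chosen by a fixed measurable rule. The agents are the vertices of an undirected graph $G=(V,E)$ with $|V|=M$. The set $N[i]$ consists of $i$ and its neighbors. We call $i$ a *hub* if $N[i]=V$.

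In round $t$, agent $i$ queries $x_{t,i}$ and receives $y_{t,i}=f(x_{t,i})+\epsilon_{t,i}$, with independent $\mathcal N(0,\sigma^2)$ noise. Its data, labelled by round and agent, are
$$\mathcal D_{t,i}=(x_{s,j},y_{s,j})_{s<t,\;j\in N[i]}.$$
Let $\mathcal F_{t,i}$ be the $\sigma$-field generated by $\mathcal D_{t,i}$. Let $\mathcal G_t$ be generated by $f$ and all agents' data before round $t$.

### B. Gaussian Process

For a centered GP prior with kernel $k$, let $\mathcal{GP}_{t,i}$ be the result of GP regression on $\mathcal D_{t,i}$, and let $\sigma_{t,i}(x)$ be its standard deviation. Regression treats the query locations as fixed. On a finite domain, the true posterior is
$$\mathbb P(df\mid\mathcal F_{t,i})\ \propto\ \mathcal{GP}_{t,i}(df)\prod_{s<t}\mathbb P\big((x_{s,j})_{j\in N[i]}\mid f,\mathcal D_{s,i}\big).$$
For a hub, the product does not depend on $f$. For other agents it generally does.

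### C. Regret

Write $r_{t,i}=\mathbb E[f(x^*)-f(x_{t,i})]$. For nonempty $U\subseteq V$, let
$$R_U(t)=\frac1{t|U|}\sum_{s\le t}\sum_{i\in U}r_{s,i}.$$
As in [1], the Bayesian average regret is $R_{AB}=R_V$, and the Bayesian simple regret is $R_{SB}(t)=\min_{s\le t,\,i}r_{s,i}\le R_{AB}(t)$.

### D. Thompson Sampling

If $x_{t,i}$ maximizes a fresh draw from the true posterior, then for every $\mathcal F_{t,i}$-measurable $Y$,
$$(Y,x_{t,i})\text{ and }(Y,x^*)\text{ have the same law.}\tag{1}$$
This is probability matching [3]. Step S2 of the proof in [1] applies (1) to draws from $\mathcal{GP}_{t,i}$, for which it can fail.

## III. Algorithm: Distributed Thompson Sampling

**Algorithm 1.** In each round $t$, every agent $i$ does the following, using fresh private randomness.

1. Draw $\hat f_{t,i}$ from $\mathcal{GP}_{t,i}$ (the *Gaussian rule*) or from $\mathbb P(f\in\cdot\mid\mathcal F_{t,i})$ (the *exact rule*).
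2. Query the maximizer $x_{t,i}$ of $\hat f_{t,i}$ and observe $y_{t,i}$.
3. Send $(x_{t,i},y_{t,i})$ to its neighbors and record their pairs.

All agents use the same rule. The Gaussian rule is the algorithm of [1]. The exact rule assumes that $G$ is known, and is well defined by induction on $t$.

### A. Theoretical Result for the Gaussian Rule

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Theorem 3.1.** *Let $G$ be connected, and let the agents use the Gaussian rule with the correct prior and noise variance.*

*(a) If $G$ has a hub, then for every centered Gaussian prior on $n$ points with $k\le1$,*
$$R_{AB}(t)\le C_\sigma\, n\log(2Mt)/\sqrt t,$$
*where $C_\sigma$ depends only on $\sigma$.*

*(b) If $G$ has no hub, then for every $n\ge n_0(G)$ there is a centered Gaussian prior on $n+2$ points with $k\le1$ such that, for $\sigma=1/2$,*
$$R_{AB}(t)\ge R_{SB}(t)\ge n^{-C}\qquad\text{for all }t\le\exp(n^{1/5}).$$

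*Proof of (a).* We compare each agent with the hub, in the spirit of the imitation argument of [17].

Write $f(x)=w^\top\varphi_x$ with $w\sim\mathcal N(0,I_n)$. Suppose an agent has seen $N_x$ evaluations at $x$, with total noise $W_x$. Put $\Lambda=I+\sigma^{-2}\sum_xN_x\varphi_x\varphi_x^\top$. Its sample satisfies
$$\hat w-w=\Lambda^{-1}\Big(\sigma^{-2}\sum_xW_x\varphi_x-w\Big)+\Lambda^{-1/2}g,\qquad g\sim\mathcal N(0,I_n).$$
Hence
$$\Gamma_{t,i}:=\|\hat w-w\|_\Lambda\le\|w\|+\|g\|+\Big(\sum_{x:N_x>0}\frac{W_x^2}{\sigma^2N_x}\Big)^{1/2}.$$
The successive noises seen at $x$ are i.i.d. Maximizing over the at most $Mt$ possible values of $N_x$ gives $\mathbb E\Gamma_{t,i}^2\le Cn\log(2Mt)$. Also, $|\hat f_{t,i}-f|\le\Gamma_{t,i}\sigma_{t,i}$ pointwise.

A hub $h$ samples from its true posterior, so
$$r_{t,h}=\mathbb E[(\hat f_{t,h}-f)(x_{t,h})]\le\mathbb E[\Gamma_{t,h}\sigma_{t,h}(x_{t,h})].$$
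For any agent $i$, the inequality $\hat f_{t,i}(x_{t,i})\ge\hat f_{t,i}(x_{t,h})$ gives
$$r_{t,i}\le r_{t,h}+\mathbb E\big[\Gamma_{t,i}\big(\sigma_{t,i}(x_{t,i})+\sigma_{t,i}(x_{t,h})\big)\big].$$
For $j\in\{i,h\}$, agent $i$ sees every earlier query of $j$. The variance bound of [2, Lemmas 5.3–5.4] therefore gives
$$\sum_{s\le t}\sigma_{s,i}^2(x_{s,j})\le\frac{2\Psi_t}{\log(1+\sigma^{-2})},\qquad \Psi_t\le\frac n2\log(1+t\sigma^{-2}).$$
Cauchy–Schwarz finishes the proof. ∎

*Proof of (b).* The agents first search among $n$ similar points, and all of them overestimate the common level of these points. They then discover two much better points and abandon the first $n$. The error is never corrected, and it makes them choose the worse of the two.

**S1. The instance.** Let $a,b,u_1,\dots,u_n$ be independent standard Gaussians, and put $\tau=1/n$. On $\mathcal X=[n]\cup\{z_0,z_1\}$, set
$$f(x)=a+\tau u_x\quad(x\in[n]),\qquad f(z_0)=b,\qquad f(z_1)=b+n^{-4}\Big(\frac b{20}-a\Big).$$
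We work with $\sigma=1$. Halving both $f$ and the noise leaves the queries unchanged and gives the stated normalization.

Limits are taken as $n\to\infty$ with $G$ fixed, and $O^*$ hides factors $n^{o(1)}$. Put
$$m=n^{11/4},\qquad m_\pm=m\exp\big(\pm(\log n)^{2/3}\big),\qquad T=\exp(n^{1/5}).$$
Let $\mathcal A$ be the event
$$0\le a-\sqrt{2\log m}\le1,\qquad n^{-2}\le b/20-a\le2n^{-2}.$$
This region has area $20n^{-2}$ and lies within $O(\sqrt{\log n})$ of the origin, so $\mathbb P(\mathcal A)\ge n^{-C}$. In S2 and S3 we condition on $(a,b)\in\mathcal A$.

For $J\subseteq V$ and $x\in[n]$, let $N_x^J$ count the evaluations at $x$ made so far by agents in $J$, and let $W_x^J$ be their total noise. Define
$$\mu_x^J=\frac{\tau(W_x^J+\tau N_x^Ju_x)}{1+\tau^2N_x^J},\qquad Z^J=\frac1\tau\sum_x\mu_x^J,\qquad P^J=\sum_x\frac{N_x^J}{1+\tau^2N_x^J}.$$
We drop the superscript when $J=N[i]$. While only points of $[n]$ have been queried, Gaussian regression shows that agent $i$ samples
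$$\hat a=a+\frac{Z-a}{1+P}+\frac{g_0}{\sqrt{1+P}},\qquad
\hat u_x=\mu_x-\frac{\tau N_x(\hat a-a)}{1+\tau^2N_x}+\frac{g_x}{\sqrt{1+\tau^2N_x}},\tag{2}$$
where $g_0,\dots,g_n$ and $\hat b$ are fresh independent standard Gaussians. The formula for $\hat u_x$ remains valid afterwards. A new evaluation $y$ at $x$ by an agent in $J$ increases $Z^J$ by
$$\frac{y-a-\tau\mu_x^J}{1+\tau^2(N_x^J+1)}.\tag{3}$$

Lemma A.1 in Appendix A analyzes the process restricted to $[n]$. With probability $1-o(1)$, for all agents, all $x\in[n]$ and all $t\le m_+$,
$$\tau^2N_x,\ \mu_x,\ \tau\hat u_x=o(1),\qquad P=(1-o(1))|N[i]|(t-1),\qquad \hat a-a=O^*(t^{-1/2}+\tau),\tag{4}$$
and
$$Z=n^{3/2+o(1)}\quad\text{if }t\ge m_-.\tag{5}$$
We may also assume $\max_x|u_x|\le\log n$.

**S2. The discovery is delayed.** Let $\rho$ be the first round with a query in $\{z_0,z_1\}$. Until then, couple the process with the restricted one. We show that $m_-<\rho\le m_+$ with probability bounded away from zero.

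In round 1, all agents draw $\hat a\in[1,2]$ and $\hat b\in[-1,0]$ with a probability $c_G>0$ independent of $n$. They then all query $[n]$.

In rounds $2\le t\le n^{1/100}$, all noises and all variables $g_0,\hat b$ have magnitude at most $a/10$, except with probability $O(n^{1/100}e^{-a^2/200})=o(1)$. Then $P\ge1$ and $|Z|\le P(a/10+o(1))$, so (2) gives $\hat a\ge a/3$. Again all agents query $[n]$.

In later rounds up to $m_+$, the sampled values on $[n]$ are $a+o(1)$ by (4), and those at $z_0,z_1$ are $\hat b+o(1)$. The draws $\hat b$ are independent, and
$$\mathbb P(\hat b>a\pm1)=m^{-1}e^{O(\sqrt{\log n})}.$$
So with probability $1-o(1)$, no draw exceeds $a-1$ by round $m_-$, and some draw exceeds $a+1$ by round $m_+$. Thus $m_-<\rho\le m_+$ with probability at least $c_G-o(1)$.

**S3. The agents stall.** Put $L_t=2\sqrt{\log(Mnt)}$. Let $N'$ be the number of evaluations an agent has seen in $\{z_0,z_1\}$, and let $W'$ be their total noise. By union bounds, the following hold for all agents and rounds with probability $1-o(1)$:

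- The noises, the $g_x$, and the standardized deviations of $\hat a,\hat b$ from their model means have magnitude at most $L_t$.
- $|W'|\le L_t\sqrt{N'}$. Indeed, $W'$ is a partial sum of an i.i.d. Gaussian sequence whose $N$th partial sum has magnitude at most $2\sqrt{N\log(nN)}$ for every $N$.

On these events, we prove two claims by induction on $t\in(\rho,T]$:

(i) Every agent with $N'\ge1$ queries $z_0$ or $z_1$.

(ii) If $t>n^3$, every agent queries $z_0$.

Assume both claims for earlier rounds. By (i) and connectivity, $[n]$ has not been queried from round $\rho+M$ on. At most $M^2$ evaluations on $[n]$ have therefore been added since round $\rho$ began. By (3)–(5), we still have $Z=n^{3/2+o(1)}$, $P=n^{11/4+o(1)}$ and $\mu_x=o(1)$.

By (ii), there have been at most $Mn^3$ evaluations at $z_1$, all within the first $n^3$ rounds. Integrating out $u$, the agent's model for $(a,b)$ has precision matrix and mean
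$$\Lambda=\operatorname{diag}(1+P,\,1+N')+O(1/n),\qquad (a,b)+\Lambda^{-1}\big[(Z-a,\,W'-b)+o(1)\big],$$
with entrywise error terms. Since $L_t\le3n^{1/10}$, we have $L_t/\sqrt P\le n^{-51/40+o(1)}$. Inverting the $2\times2$ matrix gives
$$\hat a-a=(1+o(1))\frac ZP+O\Big(\frac{L_t}{\sqrt P}\Big)=n^{-5/4+o(1)},\tag{6}$$
$$|\hat b-b|\le(1+o(1))\Big(\frac{b+1}{1+N'}+\frac{2L_t}{\sqrt{1+N'}}\Big).\tag{7}$$
By (2) and (6), every sampled value on $[n]$ is $a+o(1)$.

If $t\le n^3$, then $L_t\le2a$. For $N'\ge1$, (7) and $b=20a+o(1)$ give $\hat b\ge6a$. This proves (i) in that range.

If $t>n^3$, every agent has $N'\ge t/2$, so $|\hat b-b|\le n^{-3/2+o(1)}$. Thus the sample prefers $z_0$ to every point of $[n]$. It also prefers $z_0$ to $z_1$, because (6) gives
$$\hat b/20-\hat a\le2n^{-2}+n^{-3/2+o(1)}-n^{-5/4+o(1)}<0.$$
This completes the induction.

On $\mathcal A$ we have $f(z_1)-f(z_0)\ge n^{-6}$. Hence $r_{t,i}\ge\frac12c_G\,\mathbb P(\mathcal A)\,n^{-6}$ for $n^3<t\le T$.

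**S4. The early rounds.** Pair each parameter vector in $\mathcal A\cap\{\max_x|u_x|\le\log n\}$ with the one obtained by adding $3n^{-2}$ to $a$. Their prior densities have ratio $1+o(1)$. Under the first, only $z_1$ has regret below $n^{-6}$. Under the second, only $z_0$ does.

The two laws of the first $n^3$ rounds have Kullback–Leibler divergence at most $Mn^3(3n^{-2})^2/2=o(1)$. By Pinsker's inequality, $r_{t,i}\ge(1-o(1))\,\mathbb P(\mathcal A)\,n^{-6}$ for $t\le n^3$. Together with S3, this proves (b). ∎

For these priors, the bounds in Theorems 3.1 and 3.3 of [1] are $n^{O(1)}\exp(-n^{1/5}/2)$ at $t=\lfloor T\rfloor$. They are therefore false on every connected graph without a hub. The priors are instances of the linear kernel on a finite subset of the unit ball.

### B. Theoretical Result for the Exact Rule

We allow any prior with a finite-dimensional approximation. The approximation is used only in the analysis.

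Fix $B>0$ and let $\operatorname{clip}_B$ be truncation to $[-B,B]$. Put $\bar f(x)=\mathbb E[\operatorname{clip}_B(f(x)+\epsilon)\mid f]$. Suppose that there are a measurable map $\phi:\mathcal X\to\mathbb R^D$ and a vector $w$ determined by $f$ such that:

- $\phi$ takes at most $K$ values.
- The coordinates are partitioned into blocks of size at most $r$, and each $\phi(x)$ is supported in one block. One may always take $r=D$.
- The error $\omega=\|f-w^\top\phi\|_\infty+\|f-\bar f\|_\infty$ satisfies $\mathbb E\omega^2\le\delta^2$.

Write $L=\log(eMK)$.

**Theorem 3.2.** *Let the agents use the exact rule. If the agents in $U$ are at pairwise graph distance at most $\Delta$, then for every $t\ge1$,*
$$R_U(t)\le C\left[B\sqrt{\frac{DL}{|U|t}}+B\sqrt\Delta\Big(\frac{DL}t\Big)^{5/8}+\delta\sqrt r\right].$$

*Proof.* We first show that an agent's regret is, up to approximation error, the correlation of its query with its own estimation noise. We then show that one point cannot correlate strongly with the noises of many agents. Finally, we show that all agents draw their queries from nearly the same distribution.

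Write $\phi^*=\phi(x^*)$ and $\phi_{t,i}=\phi(x_{t,i})$. Let $p_{t,i}$ be the law of $\phi^*$ given $\mathcal F_{t,i}$. It is also the law of $\phi_{t,i}$ given $\mathcal G_t$. Fix $t\ge2$.

**S1. Regret as a correlation with noise.** We use the linear bandit estimator of [16]. With $^+$ denoting the pseudoinverse, define
$$S_{s,i}=\mathbb E[\phi^*\phi^{*\top}\mid\mathcal F_{s,i}],\qquad g_{s,i}=S_{s,i}^+\phi_{s,i}\operatorname{clip}_B(y_{s,i}),\qquad \bar g_{s,i}=\mathbb E[g_{s,i}\mid\mathcal G_s].$$
The vector $g_{s,i}$ is bounded conditionally on $\mathcal G_s$, so $\bar g_{s,i}$ is well defined. For every $v$,
$$\mathbb E[(v^\top g_{s,i})^2\mid\mathcal G_s]\le B^2v^\top S_{s,i}^+v,\qquad\text{and}\qquad \mathbb E[\phi^{*\top}S_{s,i}^+\phi^*]\le D.\tag{8}$$

The matrix $S_{s,i}$ is block diagonal. Let $\pi(v)$ be the mass that $p_{s,i}$ gives to nonzero vectors in the block of $v$. We have $\|\bar f-w^\top\phi\|_\infty\le\omega$. So for $v\in\phi(\mathcal X)\cap\operatorname{range}S_{s,i}$, Cauchy–Schwarz gives
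$$|v^\top\bar g_{s,i}-v^\top w|\le\omega\,\mathbb E\big[|v^\top S_{s,i}^+\phi_{s,i}|\,\big|\,\mathcal G_s\big]\le\omega\sqrt{\pi(v)\,v^\top S_{s,i}^+v}.$$
Almost surely $\phi^*\in\operatorname{range}S_{s,i}$. Each block contributes its mass times its rank to the conditional mean of $\pi(\phi^*)\phi^{*\top}S_{s,i}^+\phi^*$, so that mean is at most $r$. By (1), both facts also hold for $\phi_{t,i}$ when $s<t$. Therefore
$$\mathbb E|\phi(x)^\top\bar g_{s,i}-f(x)|\le2\delta\sqrt r\qquad\text{for }x=x^*\text{ and for }x=x_{t,i}.$$

The vector $g_{s,i}$ is $\mathcal F_{t,i}$-measurable, and $\phi^*$ is $\mathcal G_s$-measurable. So (1) gives
$$\mathbb E[\phi_{t,i}^\top g_{s,i}]=\mathbb E[\phi^{*\top}g_{s,i}]=\mathbb E[\phi^{*\top}\bar g_{s,i}],$$
with integrability supplied by (8). Subtracting $\mathbb E[\phi_{t,i}^\top\bar g_{s,i}]$ and averaging over $s<t$ yields
$$r_{t,i}\le\frac{\mathbb E[\phi_{t,i}^\top\xi_i]}{t-1}+4\delta\sqrt r,\qquad \xi_i=\sum_{s<t}(g_{s,i}-\bar g_{s,i}).\tag{9}$$

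**S2. Many noises at one point.** For $\eta>0$, put
$$Q_i=\sum_{s<t}\big(g_{s,i}g_{s,i}^\top+B^2S_{s,i}^+\big),\qquad u_i(v)=\eta\, v^\top\xi_i,\qquad q_i(v)=\eta^2v^\top Q_iv.$$
The matrix $Q_i$ is $\mathcal F_{t,i}$-measurable. By (1) and (8),
$$\mathbb E\,q_i(\phi_{t,i})\le2\eta^2B^2D(t-1).\tag{10}$$

For all real $z$ we have $e^{z-z^2}\le1+z+z^2$. Hence $\mathbb Ee^{X-X^2}\le e^{\mathbb EX+\mathbb EX^2}$ for square-integrable $X$. Apply this conditionally on $\mathcal G_s$ to $X=\eta v^\top g_{s,i}$. These variables are conditionally independent across agents. Iterating over $s$ and using (8), we get
$$\mathbb E\exp\sum_{i\in J}\big(u_i(v)-q_i(v)\big)\le1\qquad\text{for every fixed }v\text{ and }J\subseteq V.\tag{11}$$

We now replace $u_i-q_i$ by a bounded function. With $\zeta\sim\mathcal N(0,1)$, set
$$\psi(q)=4\,\mathbb E_\zeta\min(q\zeta^2,2L),\qquad h_i(v)=\operatorname{clip}_L(u_i(v))-\psi(q_i(v)).$$
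Since $\mathbb P(|\zeta|\ge1)>1/4$, we have $\min(q,2L)\le\psi(q)\le4q$. It follows that
$$u_i-5q_i-(u_i-q_i-L)_+\ \le\ h_i\ \le\ \max(u_i-q_i,\,-L).\tag{12}$$
The lower bound uses $\operatorname{clip}_L(u)\ge u-(u-L)_+$. For the upper bound, $h_i\le-L$ if $u_i\le-L$ or $q_i\ge2L$, and $h_i\le u_i-q_i$ otherwise.

Let $v$ range over $\phi(\mathcal X)$. Jensen's inequality, followed by expanding the product and applying (11), gives
$$\mathbb E\max_v\sum_{i\in U}h_i(v)\le\log\sum_v\mathbb E\prod_{i\in U}\big(e^{u_i(v)-q_i(v)}+e^{-L}\big)\le\log K+Me^{-L}\le L.\tag{13}$$
Since $z_+\le e^z$, (11) also gives
$$\mathbb E\max_v\big(u_i(v)-q_i(v)-L\big)_+\le Ke^{-L}\le1/M.\tag{14}$$

**S3. Agreement.** For a signed measure $\mu$ on $\mathbb R^D$, let $\|\mu\|=\sup_H|\mu(H)|$, where $H$ ranges over open half-spaces. Suppose $\mu$ has total mass zero. Integrating over level sets shows that, for every vector $c$,
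$$\Big|\int\operatorname{clip}_L(c^\top v)\,d\mu\Big|\le2L\|\mu\|,\qquad\Big|\int\min\big((c^\top v)^2,2L\big)\,d\mu\Big|\le4L\|\mu\|.$$
Moreover, $\psi(q_i(v))=4\,\mathbb E_c\min((c^\top v)^2,2L)$ with $c\sim\mathcal N(0,\eta^2Q_i)$. Thus $|\int h_i\,d\mu|\le18L\|\mu\|$.

Fix $o\in U$ and put $A_t=|U|^{-1}\sum_{i\in U}\mathbb E\|p_{t,i}-p_{t,o}\|$. Each $h_i$ is $\mathcal G_t$-measurable. Replacing every $p_{t,i}$ by $p_{t,o}$ and applying (13), we obtain
$$\sum_{i\in U}\mathbb E\,h_i(\phi_{t,i})=\sum_{i\in U}\mathbb E\int h_i\,dp_{t,i}\le L+18L|U|A_t.$$
Combining this with (10), (12) and (14) gives
$$\frac1{|U|}\sum_{i\in U}\mathbb E\,u_i(\phi_{t,i})\le10\eta^2B^2D(t-1)+18L\big(|U|^{-1}+A_t\big).$$
Insert this in (9) and optimize the deterministic parameter $\eta$:
$$\frac1{|U|}\sum_{i\in U}r_{t,i}\le27B\sqrt{\frac{DL\,(|U|^{-1}+A_t)}{t-1}}+4\delta\sqrt r.\tag{15}$$

Lemma A.2, applied along paths of length at most $\Delta$, shows that the average of $A_t$ over $n<t\le2n$ is at most $C\Delta(DL/n)^{1/4}$. By concavity, the sum of (15) over these rounds is at most
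$$CB\sqrt{DLn/|U|}+CB\sqrt\Delta\,(DL)^{5/8}n^{3/8}+4n\delta\sqrt r.$$
Sum over the powers of two $n$ below the horizon, and divide by the horizon. The first round has regret at most $2B+2\delta$, which the stated bound absorbs because either $|U|=1$ or $\Delta\ge1$. ∎

Grouping nearby agents removes the graph from the bound.

**Corollary 3.3.** *On every connected graph, the exact rule satisfies*
$$R_{SB}(t)\le R_{AB}(t)\le C\left[B\sqrt{\frac{DL}{Mt}}+B\Big(\frac{DL}t\Big)^{9/16}+\delta\sqrt r\right].$$

*Proof.* If $t<DL$, use the trivial bound $2B+2\delta$. Otherwise let $s=\min(M,\lceil(t/DL)^{1/8}\rceil)$.

A depth-first walk of a spanning tree has length below $2M$. List the vertices in order of first visit, and split the list into consecutive groups $U$ with $s\le|U|<2s$. Their diameters $\Delta_U$, measured in $G$, sum to at most $2M$. By Jensen's inequality, $\sum_U(|U|/M)\sqrt{\Delta_U}\le2\sqrt s$. Now average Theorem 3.2 over the groups with weights $|U|/M$. ∎

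The next corollary treats the three kernel families considered in [1]. Appendix B gives the proof.

**Corollary 3.4.** *Let $\mathcal X\subseteq[0,1]^d$ be compact, let $G$ be connected, and let the agents use the exact rule with a centered GP prior.*

*(a) For the linear and squared exponential kernels,*
$$R_{AB}(t)=\tilde O\big((Mt)^{-1/2}+t^{-9/16}\big).$$

*(b) For the Matérn kernel of smoothness $\nu$, any $0<\alpha<\nu$, and $t\ge M^{9(2\alpha+d)/(2\alpha)}$,*
$$R_{AB}(t)=\tilde O\big((Mt)^{-\alpha/(2\alpha+d)}\big).$$

*Here $\tilde O$ hides powers of $\log(2Mt)$ and constants that depend only on $d$, $\sigma$, $\alpha$ and the kernel.*

For $t\ge M^8$, part (a) matches the batch bound $\tilde O(\sqrt{\Psi_{Mt}/(Mt)})$. For the Matérn kernel, the batch bound has exponent $\nu/(2\nu+d)$ [18], which part (b) approaches arbitrarily closely.

## IV. Discussion

Under the Gaussian rule, more communication can be harmful. Components evolve separately, so two disjoint edges obey Theorem 3.1(a). Joining them into a path on four vertices produces exponential stalling. High connectivity is no protection either. A complete graph on an even number $M\ge4$ of vertices, with a perfect matching removed, has clique cover number two and no hub.

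The counterexample is asymptotic. Its dimension grows with $n$, its constants are large, and the stalling event we exhibit has inverse polynomial probability. It does not conflict with the two-dimensional experiments in [1]. The underlying miscalibration is typical for this prior, however. In the process of Lemma A.1, with probability tending to one, every agent's estimate of $a$ is too high by $n^{1/8+o(1)}$ of its own standard deviations.

The leading term of Corollary 3.3 is optimal up to logarithms over the priors covered. With $D\ge2$ unrelated arms, unit noise and $Mt\ge D$, some prior forces average regret $\Omega(\sqrt{D/(Mt)})$ even on a central planner [19, Ch. 15]. Some remainder is necessary, since on a path a query in round $t$ depends on only $O(t^2)$ evaluations, however large $M$ is. We do not claim that the exponent $9/16$ is sharp.

A designed protocol could encode messages in its queries, as is done in multiplayer bandits [20]. Theorem 3.2 shows that probability matching alone suffices. It is a statistical guarantee: we give no efficient implementation of the exact rule, and exact inference is hard in related network models [21].

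## V. Conclusion

We determined the connected graphs on which distributed Thompson sampling with local GP updates has a polynomial guarantee: they are the graphs with a hub. We also showed that exact posteriors recover the centralized rate on every connected graph, using the same messages. The two rules differ only in whether they draw inferences from the neighbors' choices of query. It remains to find the sharp remainder term, and a tractable approximation of the exact rule that keeps its rate.

## Appendix A. Additional Analysis

**Lemma A.1 (selection bias).** *Let $G$ be connected with no hub. Run the Gaussian rule on $f(x)=a+\tau u_x$, $x\in[n]$, with the notation of Theorem 3.1(b). Conditionally on $a$, and uniformly over $|a|\le\log n$, the estimates (4) and (5) hold for all agents and all $t\le m_+$ with probability $1-o(1)$.*

*Proof.* Order the evaluations by round and then by agent. Let $\pi_{t,j}(x)$ be the probability that $x_{t,j}=x$, given $f$, the past, and the agent's draw of $\hat a$.

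With probability $1-o(1)$, the following hold up to round $m_+$, for all $x$ and $J$:

- All $u_x$, all noises, and all sampling variables in (2) have magnitude at most $\log n$.
- $|W_x^J|\le\sqrt{N_x^J}\log n$ and $|\sum_xW_x^J|\le\sqrt{Mt}\log n$.
- $N_x^V\le2\sum_{s<t}\sum_j\pi_{s,j}(x)+\log^2n$.

The first two are Gaussian union bounds. The third follows from Ville's inequality for the supermartingale $\exp(N_x^V-2\sum\pi_{s,j}(x))$. We work on this event.

**S1. Queries are nearly uniform.** We show by induction that $\pi_{t,j}(x)\le2/n$. If this holds before round $t$, then $N_x^V=O^*(1+t/n)$. Consequently,
$$\tau^2N_x^J=O^*(n^{-1/4}),\qquad\tau W_x^J=O^*(n^{-1/8}),\qquad\mu_x^J=\tau W_x^J+O^*(n^{-1/4}).\tag{16}$$
The identity
$$Z^J=\sum_xW_x^J+\tau\sum_x\frac{N_x^J(u_x-\tau W_x^J)}{1+\tau^2N_x^J}$$
gives $Z^J=O^*(\sqrt t+\tau P^J)$. With (2), this proves (4) in round $t$. It also gives $\tau N_x(\hat a-a)=O^*(n^{-1/4})$.

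Given $\hat a$, the variables $\hat u_x$ of agent $j$ are therefore independent Gaussians with means and standard deviations
$$\beta_x=\tau W_x^{N[j]}+O^*(n^{-1/4}),\qquad s_x=1+O^*(n^{-1/4}).$$
The average of the $\beta_x$ is $O^*(n^{-1/4})$.

Let $F$ be the distribution function of $\max_x\hat u_x$. Let $\lambda=\Phi'/\Phi$, where $\Phi$ is the standard normal distribution function. Then
$$\pi_{t,j}(x)=\int\frac1{s_x}\lambda\Big(\frac{z-\beta_x}{s_x}\Big)F(z)\,dz.$$
The maximum lies in $[0,\log n]$ except with probability smaller than any power of $1/n$. The function $\log\lambda$ has derivative $-(z+\lambda(z))$ and a bounded second derivative. On that interval, the integrand is thus
$$\lambda(z)F(z)\big[1+\beta_x(z+\lambda(z))+O^*(n^{-1/4})\big],$$
and $1/2\le z+\lambda(z)\le2\log n$. Integrating and normalizing by $\sum_x\pi_{t,j}(x)=1$ gives
$$n\,\pi_{t,j}(x)=1+c_{t,j}\,\tau W_x^{N[j]}+O^*(n^{-1/4}),\qquad\tfrac12\le c_{t,j}\le2\log n,\tag{17}$$
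with $c_{t,j}$ independent of $x$. The error bounds are uniform in $t$, so this closes the induction.

**S2. The drift of $Z^J$.** Each martingale below has at most $Mm_+$ increments, which are conditionally Gaussian or bounded. We truncate their predictable scales at the bounds supplied by S1, which changes nothing on our event. Azuma's inequality then bounds each martingale by its scale times $O^*(\sqrt m)=O^*(n^{11/8})$, with probability $1-o(1)$.

Condition on $a$, all earlier evaluations, and the choice of the current query $x$, but not on $u$. The queries depend only on recorded data and independent randomness. So $u_x$ is Gaussian with mean $\mu_x^V$ and variance at most one. Hence $y-a-\tau\mu_x^V$ is a centered Gaussian with variance at most two. By (3), the increment of $Z^J$ is a Gaussian martingale difference plus
$$\frac{\tau(\mu_x^V-\mu_x^J)}{1+\tau^2(N_x^J+1)}.$$

Replace the denominator by one, and replace the means by their values at the start of the round. By (16), this costs $O^*(\tau n^{-3/8})$ per evaluation, and $O^*(n^{11/8})$ in total. Next, replace each term by its conditional mean over the choice of $x$. The difference is a martingale with bounded increments. We obtain, at the start of round $t$,
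$$Z^J=\tau\sum_{s<t}\sum_{j\in J}\sum_x\pi_{s,j}(x)\,(\mu_{s,x}^V-\mu_{s,x}^J)+O^*(n^{11/8}).\tag{18}$$
With (16), this gives the preliminary bound $Z^J=O^*(n^{13/8})$ for all $J$.

**S3. The drift is positive.** At the start of round $s$, the preliminary bound gives
$$\frac1n\sum_x(\mu_x^V-\mu_x^J)=\frac\tau n(Z^V-Z^J)=O^*(n^{-3/8}).$$
By (16) and (17), the innermost sum in (18) therefore equals
$$\frac{c_{s,j}\tau^2}n\sum_xW_x^{N[j]}W_x^{V\setminus J}+O^*(n^{-3/8}).$$

For sets of agents $I,I'$, an evaluation at $x$ by agent $\ell$, with noise $\epsilon$, increases $\sum_xW_x^IW_x^{I'}$ by
$$\epsilon^2\,\mathbf 1_{\ell\in I\cap I'}+\epsilon\big(\mathbf 1_{\ell\in I}W_x^{I'}+\mathbf 1_{\ell\in I'}W_x^I\big).$$
By chi-squared concentration, the first terms sum to $(s-1)|I\cap I'|+O^*(\sqrt m)$. The second terms are martingale differences of scale $O^*(n^{7/8})$. Thus
$$\sum_xW_x^IW_x^{I'}=(s-1)|I\cap I'|+O^*(n^{9/4}).$$
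Substituting in (18) with $J=N[i]$ gives
$$Z^{N[i]}=n^{-4}\sum_{s<t}(s-1)\sum_{j\in N[i]}c_{s,j}\,\big|N[j]\setminus N[i]\big|+O^*(n^{11/8}).$$
Since $G$ is connected and $i$ is not a hub, some vertex is at distance exactly two from $i$. So some set $N[j]\setminus N[i]$ is nonempty. For $m_-\le t\le m_+$, the main term is then $n^{-4}m^2n^{o(1)}=n^{3/2+o(1)}$. This proves (5). ∎

**Lemma A.2 (agreement).** *In the setting of Theorem 3.2, for every edge $\{i,j\}$ and integer $n\ge1$,*
$$\frac1n\sum_{t=n+1}^{2n}\mathbb E\|p_{t,i}-p_{t,j}\|\le C\Big(\frac{DL}n\Big)^{1/4}.$$

*Proof.* The claim is trivial if $n<DL$. Otherwise put $\ell=\lceil\sqrt{nD/L}\rceil\le n$. Let $\hat p_{t,i}$ be the empirical distribution of $\phi_{t-\ell,i},\dots,\phi_{t-1,i}$.

We first show that $\hat p_{t,i}$ tracks $p_{t,i}$. The conditional entropy $H_t=H(\phi^*\mid\mathcal F_{t,i})$ is nonincreasing and lies in $[0,\log K]$. For $t-\ell\le s\le t$, Pinsker's and Jensen's inequalities give
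$$\mathbb E\,\mathrm{TV}(p_{s,i},p_{t-\ell,i})\le\sqrt{(H_{t-\ell}-H_t)/2}.$$
Successively for $s=t-\ell,\dots,t-1$, maximally couple $\phi_{s,i}$ with a variable whose conditional law is $p_{t-\ell,i}$. The new variables are i.i.d. given $\mathcal G_{t-\ell}$.

For $\ell$ i.i.d. samples, the expected uniform deviation over a class of VC dimension $d'$ is at most $C\sqrt{d'/\ell}$ [22, Theorem 8.3.23]. Half-spaces have VC dimension $D+1$. Adding the coupling error and the distance from $p_{t-\ell,i}$ to $p_{t,i}$, we get
$$\mathbb E\|p_{t,i}-\hat p_{t,i}\|\le C\sqrt{D/\ell}+\sqrt{2(H_{t-\ell}-H_t)}.$$
The entropy differences sum to at most $\ell L$ over $n<t\le2n$. So the average of the right side is at most
$$C\sqrt{D/\ell}+\sqrt{2\ell L/n}\le C(DL/n)^{1/4}.$$

Now let $\mathcal C_t$ be generated by the queries of $i$ and $j$ before round $t$. Both agents observe these queries. Hence the law $\bar p$ of $\phi^*$ given $\mathcal C_t$ satisfies
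$$\bar p=\mathbb E[p_{t,i}\mid\mathcal C_t]=\mathbb E[p_{t,j}\mid\mathcal C_t].$$
Since $\hat p_{t,i}$ is $\mathcal C_t$-measurable, convexity gives $\mathbb E\|\bar p-\hat p_{t,i}\|\le\mathbb E\|p_{t,i}-\hat p_{t,i}\|$, and likewise for $j$. Therefore
$$\mathbb E\|p_{t,i}-p_{t,j}\|\le2\,\mathbb E\|p_{t,i}-\hat p_{t,i}\|+2\,\mathbb E\|p_{t,j}-\hat p_{t,j}\|.$$
Averaging over $t$ finishes the proof. ∎

## Appendix B. Approximations for Different Kernels

*Proof of Corollary 3.4.* Put $N=2Mt$ and regard $f$ as a process on the whole cube. By Fernique's theorem, $\|f\|_\infty$ has a sub-Gaussian tail. So some $B=O(\sqrt{\log N})$ makes $\|f-\bar f\|_\infty$ at most $1/N$ in $L^2$.

In each case below, we evaluate the features at the nearest point of a grid of mesh $1/N$. This gives $K\le(N+1)^d$ and $L=O(\log N)$.

1. *Linear kernel.* Use the coordinates as features. Then $D=r=d$ and $\delta=O(1/N)$.

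2. *Squared exponential kernel.* For $k(x,x')=e^{-\|x-x'\|^2/2}$ we have
$$f(x)=\sum_{\gamma\in\mathbb N^d}w_\gamma\,e^{-\|x\|^2/2}x^\gamma/\sqrt{\gamma!},$$
with independent standard Gaussian $w_\gamma$. The terms with $|\gamma|>p$ have total supremum norm at most $2^{-p}\big(\sum_j2^j/\sqrt{j!}\big)^d$ in $L^2$. The same series shows that the Lipschitz constant of $f$ is square integrable. Taking $p=\lceil\log_2N\rceil$ gives $D=r=O(\log^dN)$ and $\delta=O(1/N)$.

3. *Matérn kernel.* The sample paths are Hölder smooth of every order $\alpha<\nu$ [23, Section 3.1]. By Fernique's theorem, the Hölder norm is square integrable. Partition the cube into cells of side $h\asymp N^{-1/(2\alpha+d)}$. On each cell, use the monomials of degree less than $\alpha$ as one block. Taylor's theorem gives $\delta=O(h^\alpha)$, which also covers the rounding error. Here $r=O(1)$ and $D=O(h^{-d})$.

In the first two cases, Corollary 3.3 gives part (a). In the third, its first and last terms are $\tilde O(N^{-\alpha/(2\alpha+d)})$. The condition on $t$ implies $DM^8=O(t)$, so the middle term is at most the first, up to logarithms. This gives part (b). ∎
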